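\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\absn}[1]{\bigl\|\,|#1|\,\bigr\|}

\title{Computing the Fiedler vector is as hard as\\ solving sparse positive definite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear systems with graph Laplacians can be solved in nearly linear time, and preconditioned eigenvalue solvers often compute the Fiedler vector at a similar cost. Their convergence bounds, however, deteriorate with the relative gap $\varepsilon$ between the two smallest nonzero eigenvalues. We show that no use of the graph structure can improve this dependence, unless the same improvement is possible for all sparse symmetric positive definite systems. Consider unweighted graphs with $m$ edges whose nonzero Laplacian eigenvalues lie within a factor of two. The error in the standard sharp convergence bound can be halved on these graphs at cost $m^a\varepsilon^{-b}$ if and only if every positive definite system with $m$ nonzeros can be solved at cost $m^a\kappa^b$. Here $a\ge1$, $b\ge0$, and the condition number $\kappa$ uses the norm of the entrywise absolute value of the matrix. Costs refer to randomized algorithms in exact arithmetic and omit $m^{o(1)}$ and logarithmic factors. In particular, a gap-independent Laplacian eigensolver of almost optimal complexity would solve all such systems in almost linear time. The proof embeds an arbitrary sparse symmetric matrix at the second eigenvalue of a graph of almost the same size, using Reed--Solomon codes.
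\end{abstract}

\section{Introduction}

The aim of preconditioning is optimal complexity, i.e., a cost that grows linearly with the problem size. Spectrally equivalent preconditioners achieve this for discretized elliptic problems; see D'yakonov \cite{D}. Spielman and Teng \cite{ST} construct such a preconditioner, at nearly linear cost, for the Laplacian $L$ of any weighted graph.

Turning to eigenvalue problems, let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$ for a connected graph. Graph bisection and image segmentation need an eigenvector for $\lambda_2$, the Fiedler vector. It minimizes $\lambda(x)=x^TLx/x^Tx$ on the orthogonal complement of the constant vector $\one$. On this complement, the simplest preconditioned eigensolver is
\begin{equation}\label{e.pinvit}
x'=x-T(Lx-\lambda(x)x).
\end{equation}
If $\|I-L^{1/2}TL^{1/2}\|\le\gamma<1$ and $\lambda(x)<\lambda_3$, then $\lambda(x')\le\lambda(x)$ and
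\begin{equation}\label{e.sharp}
\Delta(x')\le\sigma^2\Delta(x),\qquad
\Delta(x)=\frac{\lambda(x)-\lambda_2}{\lambda_3-\lambda(x)},\qquad
\sigma=\gamma+(1-\gamma)\frac{\lambda_2}{\lambda_3}.
\end{equation}
This sharp bound holds for any positive definite matrix and its two smallest eigenvalues. It is due to Knyazev and Neymeyr \cite{KN}. Argentati, Knyazev, Neymeyr, Ovtchinnikov, and Zhou \cite{AKNOZ} give a short proof that allows a nonsymmetric $T$. With the relative gap $\varepsilon=1-\lambda_2/\lambda_3$ and a fixed $\gamma$, it takes $O(1/\varepsilon)$ steps to halve $\Delta$. The Lanczos method with inner Laplacian solves needs $O(\varepsilon^{-1/2})$ steps.

The motivation of \cite{AKNOZ} is to justify the almost optimal complexity observed for elliptic operators and graph Laplacians. For a fixed elliptic operator with simple eigenvalues, the gap is stable under mesh refinement. For graphs it may shrink with the problem size. The Fiedler vector algorithm of \cite{ST} avoids the gap, but its cost is inversely proportional to the requested relative error.

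The sharpness of \eqref{e.sharp} does not show that such losses are necessary. As recalled in \cite{AKNOZ}, the best preconditioner inverts the shifted matrix $L-\lambda_2I$. This matrix still has nonpositive off-diagonal entries, and it has only one negative eigenvalue. When there is no negative eigenvalue, shifted preconditioning succeeds: Ahmadinejad, Jambulapati, Saberi, and Sidford \cite{AJSS} compute Perron vectors in almost linear time, with logarithmic dependence on accuracy and conditioning. Lower bounds on the number of matrix-vector products, e.g., \cite{SER}, do not apply to a solver that reads the graph. One may thus hope for a multilevel method that treats the second eigenvalue as efficiently as the first.

In this paper we prove that such a method would solve \emph{every} sparse positive definite system in almost linear time. More precisely, Theorem~\ref{t.1} shows that, up to subpolynomial factors, the Fiedler problem on well conditioned unweighted graphs and the general linear system have the same cost, with the inverse gap in the role of the condition number. An almost linear algorithm that improves the exponent in $\varepsilon^{-1/2}$ would therefore improve the exponent in the conjugate gradient bound for all positive definite matrices with boundedly many entries per row. These are randomized reductions in exact arithmetic. We do not claim an unconditional lower bound.

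The closest earlier result is that of Kyng and Zhang \cite{KZ}, who show that linear systems in several classes slightly larger than the Laplacians are as hard as general ones. Musco et al.\ \cite{MNSUW} prove hardness results for accurate sums over the whole spectrum. Here the matrix is an ordinary graph Laplacian, and only one eigenvector is sought. Signs are removed by the doubling device of Gremban \cite{G}, also used for excited states in \cite{JGL}, but doubling alone may put the encoded eigenvalue deep inside the spectrum. To keep it second, we perturb a multiple second eigenvalue, as Colin de Verdi\`ere \cite{CdV} does with the complete graph. The main new step is to do this without squaring the number of edges. We use the point graphs of Wenger's geometries \cite{W}, whose spectrum is known from \cite{CLL}, and show that their Fiedler vectors can be prescribed stably at the ends of very many edges.

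\section{Equivalence of the costs}\label{s.2}

The cost of an algorithm is the number of exact arithmetic operations, including comparisons, square roots, and random samples. We write $O^*(X)$ for a bound of the form $X\cdot m^{o(1)}$ times a fixed power of the logarithms of the inverse tolerances. The \emph{size} of a matrix is its order plus the number of its nonzeros, $|C|$ is the entrywise absolute value of $C$, and $\|\cdot\|$ is the Euclidean or spectral norm.

We call a graph \emph{well conditioned} if it is simple, unweighted, and connected, and $\lambda_n\le2\lambda_2$. For these graphs a multiple of the identity is already a preconditioner with $\gamma\le1/3$.

\begin{theorem}\label{t.1}
Let $a\ge1$ and $b\ge0$. If one of the following problems can be solved at cost $O^*(m^a\varepsilon^{-b})$ for every given $\varepsilon\in(0,1/2)$, then so can the other two.
\begin{itemize}
\item[\rm(i)] Given a well conditioned graph with $m$ edges and $\lambda_2\le(1-\varepsilon)\lambda_3$, and $x\perp\one$ with $\lambda(x)<\lambda_3$, find with probability at least $2/3$ a vector $x'\perp\one$ with $\lambda(x')<\lambda_3$ and $\Delta(x')\le\Delta(x)/2$.
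\item[\rm(ii)] Given a well conditioned graph with $m$ edges, find with probability at least $2/3$ a vector $x\perp\one$ with $\lambda(x)\le(1+\varepsilon)\lambda_2$.
\item[\rm(iii)] Given a symmetric matrix $H\succeq\varepsilon I$ of size $m$ with $\absn{H}\le1$, a vector $f$, and a tolerance $\eta\in(0,1/2)$, find with probability at least $1-\eta$ a vector $y$ with $\|y-H^{-1}f\|_H\le\eta\|H^{-1}f\|_H$.
\end{itemize}
\end{theorem}

If $H$ has at most $s$ nonzeros per row, then $\absn{H}\le\sqrt s\,\|H\|$. After scaling, $1/\varepsilon$ in (iii) is then the usual condition number up to the factor $\sqrt s$. Bound \eqref{e.sharp} gives $(a,b)=(1,1)$ in (i). The conjugate gradient method gives $(1,1/2)$ and $(2,0)$ in (iii). We know of no method for (iii) with $a=1$, $b<1/2$, or with $a<2$, $b=0$. The latter would follow from any exponent $a<4/3$ in the next statement, which concerns seven-point stencils with high-contrast coefficients and is proved in the Appendix.

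\begin{corollary}\label{c.1}
Consider $Lx=\lambda Bx$, where $L$ is a weighted Laplacian of a three-dimensional box grid with $m$ points, $B$ is diagonal, and all edge weights and diagonal entries of $B$ lie in $[\varepsilon,1/\varepsilon]$. Suppose that a vector $B$-orthogonal to $\one$ with Rayleigh quotient at most $(1+\varepsilon)\lambda_2$ can be found with probability at least $2/3$ at cost $O^*(m^a)$, where $a\ge1$. Then problem {\rm(iii)} can be solved at cost $O^*(m^{3a/2})$.
\end{corollary}

Both results rest on the following embedding.

\begin{theorem}\label{t.2}
For $\delta\in(0,1/2)$ there is an explicit $\Lambda=\Lambda(m,\delta)=O^*(1)$ with the following property. Let $C$ be symmetric of size at most $m$, with $\absn{C}\le1$. At cost $m\Lambda$, a randomized algorithm constructs a well conditioned graph with at most $m\Lambda$ edges, numbers $\tau\in[1,\Lambda]$ and $\beta\in[1/\Lambda,1]$, and disjoint vertex pairs $(u_i,v_i)$, one for each row of $C$. With $(Zx)_i=x(u_i)-x(v_i)$, its Laplacian satisfies
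\begin{equation}\label{e.lower}
x^T(L-\tau I)x\ge\beta\,(Zx)^TC(Zx)\qquad\text{for all }x\perp\one.
\end{equation}
With probability at least $3/4$ there is also a linear map $z\mapsto x\perp\one$, applicable at cost $m\Lambda$, such that for all $z$
\begin{equation}\label{e.upper}
x^T(L-\tau I)x\le\beta\,(z^TCz+\delta\|z\|^2),\qquad\|x\|^2\le\Lambda\|z\|^2.
\end{equation}
\end{theorem}

In the latter event, the Courant--Fischer theorem shows that the number of nonzero eigenvalues of $L$ below $\tau$ lies between the numbers of eigenvalues of $C$ below $-\delta$ and below $0$.

The first step of the proof makes the rows of $C$ short. It uses a way of evaluating an inner product $f^Tw$ along a tree. Let $f$ have at most $2^h$ entries, all nonzero. Make them the leaves of a binary tree of depth at most $h$, in which each internal node $\omega$ has two children $\omega'$ and $\omega''$. Let $\nu_\omega$ be the norm of the part of $f$ below $\omega$. At a leaf $e$ put $t_e=\operatorname{sign}(f_e)w_e$. At each internal node introduce a new variable $t_\omega$ and the defect
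\[
d_\omega=t_\omega-(\nu_{\omega'}t_{\omega'}+\nu_{\omega''}t_{\omega''})/\nu_\omega .
\]
For fixed $w$, the vectors $t$ and $d$, indexed by the internal nodes, determine each other. Telescoping gives the first relation in
\begin{equation}\label{e.tree}
\|f\|\,t_{\rm root}=f^Tw+\sum_\omega\nu_\omega d_\omega,\qquad
\sum_\omega\nu_\omega^2\le h\|f\|^2,\qquad
\|t\|^2\le2h\|w\|^2+2h^2\|d\|^2,
\end{equation}
and summing by levels gives the second. Applied to the subtree at $\omega$, these two relations bound $t_\omega^2$ by $2\|w\|^2+2h\|d\|^2$, with both norms restricted to that subtree. Summing over $\omega$ gives the third.

\begin{lemma}\label{l.rows}
Let $C$ be as in Theorem~\ref{t.2}, $h=\lceil\log_2(2m)\rceil$, and $\beta=1/(60+40h)$. At cost $O(mh)$ one can construct a symmetric matrix $\hat C$ of order $O(m)$, with entries of modulus at most $1/20$ and at most four off-diagonal nonzeros per row, such that
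\[
p^T\hat Cp\ge\beta\,z^TCz\qquad\text{for all }p=(z,w,t).
\]
Equality holds for a vector $p$ that depends linearly on $z$ and has $\|p\|^2=O(h^3)\|z\|^2$.
\end{lemma}

\begin{proof}
The vector $\varphi=\sum_{j=0}^h(|C|/2)^j\one$ is positive. Since the entries of $(|C|/2)^{h+1}\one$ are at most one, we have $|C|\varphi\le2\varphi$. Let $F$ have one row for each pair $e=\{i,j\}$ with $i<j$ and $C_{ij}\ne0$, with the two nonzero entries
\[
F_{ei}=\sqrt{|C_{ij}|\varphi_j/\varphi_i},\qquad
F_{ej}=-\operatorname{sign}(C_{ij})\sqrt{|C_{ij}|\varphi_i/\varphi_j}.
\]
Its columns satisfy $\|f_i\|^2\le2$, so $\|F\|^2\le4$. The matrix $D=C+F^TF$ is diagonal.

Build a tree $\mathcal T_i$ for the nonzero terms of each $f_i^Tw$, omitting it if $f_i=0$. Define $\hat C/\beta$ as the matrix of the form
\[
z^TCz+\|w-Fz\|^2+\sum_i\sum_{\omega\in\mathcal T_i}(d_\omega-\nu_\omega z_i)^2 .
\]
The claimed inequality is evident. Equality holds for $w=Fz$ and $d_\omega=\nu_\omega z_i$, and \eqref{e.tree} then bounds $\|p\|$. By \eqref{e.tree}, the form also equals
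\[
\sum_i\Bigl(D_{ii}+\sum_{\omega\in\mathcal T_i}\nu_\omega^2\Bigr)z_i^2
-2\sum_i\|f_i\|\,z_i\,t_{{\rm root},i}+\|w\|^2+\|d\|^2 .
\]
Here $z_i$ is coupled only to its root, and a tree node only to its children, parent, and sibling, or to $z_i$ in place of the last two. Each $w_e$ is a leaf of two trees. Thus every variable is coupled to at most four others. All matrix entries of this form have modulus at most $3+2h$.
\end{proof}

The second step removes signs and weights. We order the rows of $\hat C$ so that those of $z$ come first.

\begin{lemma}\label{l.graph}
At cost $O^*(m)$ one can construct a simple unweighted graph $\Gamma$ with degrees at most $63$ and $O(m\log(m/\delta))$ vertices, and disjoint pairs $(u_i,v_i)$ of nonadjacent vertices, one for each row of $\hat C$, as follows. The symmetric matrix $K$ defined by
\begin{equation}\label{e.K}
y^TKy=y^TL_\Gamma y-\sum_i\bigl(y(u_i)-y(v_i)\bigr)^2
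\end{equation}
satisfies $y^TKy\ge\beta\,(Zy)^TC(Zy)$ for all $y$. There is a linear map $z\mapsto y$, applicable at cost $O^*(m)$, with
\[
y^TKy\le\beta\,(z^TCz+\tfrac12\delta\|z\|^2),\qquad
\|y\|^2=O(\log^4(m/\delta))\,\|z\|^2 .
\]
\end{lemma}

\begin{proof}
Put $p_i=y(u_i)-y(v_i)$ and $\bar p_i=y(u_i)+y(v_i)$, and consider
\begin{equation}\label{e.double}
\|p\|^2+p^T\hat Cp+\frac1{10}\sum_{i<j,\ \hat C_{ij}\ne0}(\bar p_i-\bar p_j)^2 .
\end{equation}
The matrix of this form annihilates constants, so it is a weighted Laplacian. For $i\ne j$ with $\hat C_{ij}\ne0$, the edges $u_iu_j$, $v_iv_j$ have weight $\frac1{10}-\hat C_{ij}$, and the edges $u_iv_j$, $v_iu_j$ have weight $\frac1{10}+\hat C_{ij}$. The edge $u_iv_i$ has weight $1+\hat C_{ii}-k_i/10$, where $k_i\le4$ counts the off-diagonal nonzeros of row $i$. Hence all degrees are at most nine, and all resistances, i.e., inverse weights, lie in $[5/6,20]$.

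We approximate a resistance $R\in[5/6,20]$ by a continued fraction; cf.\ \cite{CKP}. Write
\[
R=\frac j6+\frac{R'}{1+R'},\qquad j=\lfloor6R-3\rfloor\ge2,\quad R'\in[1,2).
\]
The unweighted network $N_0$ consists of two parallel paths of length two and has resistance one. The network $N_{k+1}(R)$ has a first terminal, a middle vertex, and a second terminal. Six parallel paths of length $j$ join the first terminal to the middle vertex. The middle vertex is joined to the second terminal by an edge and by a copy of $N_k(R')$, whose own second terminal is the middle vertex.

The terminals are never adjacent, so these networks are simple. The terminals have degrees at most six and seven, and other vertices at most $14$. If $R\ge1$, then $j\ge3$, so all inner networks have resistance at least one. On $[1,\infty)$ the function $R'/(1+R')$ increases with slope at most $1/4$. By induction, $N_k(R)$ has $O(k)$ vertices and resistance in $[R-4^{-k},R]$ for $k\ge1$.

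Let $\Gamma$ result from replacing each edge of \eqref{e.double} by its network $N_k(R)$. For given terminal values, the least energy of a network is their squared difference divided by its resistance. Thus $y^TL_\Gamma y$ is at least \eqref{e.double}, and $y^TKy\ge p^T\hat Cp\ge\beta(Zy)^TC(Zy)$.

Conversely, given $z$, take $p$ from Lemma~\ref{l.rows}, put $y(u_i)=-y(v_i)=p_i/2$, and extend harmonically into each network. Then $\bar p=0$ and $y^TKy\le\beta z^TCz+O(4^{-k})\|p\|^2$. The maximum principle gives $\|y\|^2=O(k)\|p\|^2$. A sufficiently large $k=O(\log(m/\delta))$ completes the proof.
\end{proof}

\section{The special case of a dense host: the complete graph}\label{s.3}

Formula \eqref{e.K} can be read as an instruction for editing a host graph: insert the edges of $\Gamma$ and delete the edges $u_iv_i$. To illustrate the main idea, we first ignore the number of edges and allow parallel ones.

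Let $\Gamma$ have $M$ vertices, and identify them with a set $W$ of vertices of the complete graph on $\tau=2M$ vertices. Denote the Laplacian of this host by $L_0$ and the restriction to $W$ by $J$. The edited graph has the Laplacian $L=L_0+J^TKJ$, so
\begin{equation}\label{e.split}
x^T(L-\tau I)x=x^T(L_0-\tau I)x+(Jx)^TK(Jx).
\end{equation}
The first term on the right vanishes for $x\perp\one$, and \eqref{e.lower} follows from Lemma~\ref{l.graph}. Any $y$ on $W$ extends, by a constant outside $W$, to a vector $x\perp\one$ with $\|x\|^2\le2\|y\|^2$. This gives \eqref{e.upper}.

The complete graph has about $2M^2$ edges, so this reduction says nothing useful about sparse systems. The argument, however, needs only three properties of the host. Its second eigenvalue is $\tau$. It contains the edges $u_iv_i$. Every vector on $W$ is the restriction of a Fiedler vector of moderate norm.

The last property forces the second eigenvalue to have multiplicity at least $M$. For connected unweighted graphs of bounded degree on $n$ vertices, this multiplicity is $o(n)$ by \cite{JTYZZ}, and the examples of \cite{HSZZ} reach about $\sqrt n$. In the next section we obtain all three properties with degree $M^{o(1)}$ and $M^{1+o(1)}$ vertices.

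\section{The general case: a sparse host}\label{s.4}

Let $r\ge3$, and let $q\ge2r^2$ be a prime. The host has the $n=q^{r+1}$ vertices $u=(u^0,\dots,u^r)\in\mathbb F_q^{r+1}$. Two vertices are adjacent if their difference is
\[
c\,(1,s,s^2,\dots,s^r)\qquad\text{for some }c,s\in\mathbb F_q,\ c\ne0.
\]
This simple graph is regular of degree $q(q-1)$. Its Laplacian eigenvalues are $q$ times the weights of the words of a Reed--Solomon code; cf.\ \cite{CLL}.

\begin{lemma}\label{l.host}
The Laplacian $L_0$ of the host has a simple zero eigenvalue. Its other eigenvalues are among $q(q-j)$, $0\le j\le r$, and the smallest of them is $\tau=q(q-r)$. The orthogonal projector $\Pi$ onto the eigenspace of $\tau$ satisfies
\[
\Pi_{uu}=\rho\ge\frac1{2\,r!},\qquad|\Pi_{uv}|\le\frac{2r}{q}\,\rho\quad(u\ne v).
\]
\end{lemma}

\begin{proof}
For a polynomial $P=\sum_{j=0}^rP_jX^j$ over $\mathbb F_q$, let $\langle P,u\rangle=\sum_jP_ju^j$. The characters $\chi_P(u)=\exp(2\pi\mathrm i\langle P,u\rangle/q)$ form an orthogonal eigenbasis of $L_0$. The eigenvalue of $\chi_P$ is
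\[
\sum_{s}\sum_{c\ne0}\bigl(1-e^{2\pi\mathrm icP(s)/q}\bigr)=q\cdot\#\{s:\ P(s)\ne0\}.
\]
A nonzero $P$ has at most $r$ roots. Equality holds exactly on the set $\Omega$ of polynomials $c\prod_{i=1}^r(X-s_i)$ with $c\ne0$ and distinct $s_i$. Therefore $\Pi_{uv}$ is $\rho=|\Omega|/n$ times the mean of $\chi_P(u-v)$ over $\Omega$.

Independent uniform $s_1,\dots,s_r$ are distinct with probability at least $1-r^2/(2q)\ge3/4$. Hence $\rho\ge\frac34(1-1/q)/r!\ge1/(2\,r!)$.

Let $u\ne v$. Averaging over $c$ shows that $\Pi_{uv}=\rho(q\vartheta-1)/(q-1)$, where $\vartheta$ is the fraction of $P\in\Omega$ with $\langle P,u-v\rangle=0$. The expression $\langle\prod_i(X-s_i),u-v\rangle$ is a nontrivial combination of the elementary symmetric polynomials in $s_1,\dots,s_r$. It is thus a nonzero polynomial of degree at most $r$, and by the Schwartz--Zippel lemma it vanishes with probability at most $r/q$. Conditioning on distinctness gives $\vartheta\le4r/(3q)$, and the bound follows.
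\end{proof}

Let $\mathcal M$ be the set of the $q^{r-1}$ edges
\[
\{(0,0,u^2,\dots,u^r),\ (1,0,u^2,\dots,u^r)\}.
\]
If two of their endpoints are adjacent, then $cs=0$, so $s=0$, and they belong to the same edge. Thus $\mathcal M$ is an induced matching. We select from it at random, using the method of \cite{BT,T08} for finding well conditioned submatrices.

\begin{lemma}\label{l.free}
For every sufficiently large $M$, one can choose $r$ and $q$ so that $q$, $1/\rho$, and $nq^2/M$ are all at most $\exp\bigl(O(\sqrt{\log M\log\log M})\bigr)$, and sample $M$ edges of $\mathcal M$ so that the following holds. With probability at least $3/4$, the principal submatrix of $\Pi$ on their $2M$ endpoints is at least $(\rho/2)I$.
\end{lemma}

\begin{proof}
Take $r=\lceil(\log M/\log\log M)^{1/2}\rceil$, and let $q$ be the least prime with $q^{r-2}\ge8M(r!)^2$. Bertrand's postulate gives $q^{r-2}\le2^r\cdot8M(r!)^2$. It follows that $\log q=\Theta(\sqrt{\log M\log\log M})$, and the size bounds hold. Moreover, $q$ grows faster than every power of $r\log n$.

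Select each edge of $\mathcal M$ independently with probability $\zeta=\rho^2/q$. The expected number selected is $\rho^2q^{r-2}\ge2M$. With probability $1-o(1)$ at least $M$ edges are selected, and we keep $M$ of them. Otherwise we take any $M$ edges of $\mathcal M$.

Partition the submatrix of $\Pi$ on all endpoints of $\mathcal M$ into $2\times2$ blocks, according to the edges. For large $M$, its diagonal blocks are at least $(3\rho/4)I$. Let $G$ be the rest of this submatrix. Then $\|G\|\le1$, since $G$ is a difference of two matrices between $0$ and $I$. Its entries have modulus at most $\mu=2r\rho/q$. Its rows have squared norm at most $\rho$, since $\Pi^2=\Pi$. Let $R$ be the coordinate projector onto the selected blocks. By Markov's inequality, it suffices to prove $\E\|RGR\|=o(\rho)$.

Let $R'$ be an independent copy of $R$, and let $S$ project onto a uniformly random set of blocks. Since the diagonal blocks of $G$ vanish, $RGR=4\E_S[SRGR(I-S)]$. For fixed $S$, the matrix $SRGR(I-S)$ has the same distribution as $SRGR'(I-S)$. Hence
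\[
\E\|RGR\|\le4\,\E\|RGR'\| .
\]

We use the matrix Chernoff inequality \cite[Theorem 5.1.1]{T15}: independent positive semidefinite matrices $X_i$ of order at most $n$ with $\|X_i\|\le c$ satisfy
\[
\E\Bigl\|\sum_iX_i\Bigr\|\le2\Bigl\|\sum_i\E X_i\Bigr\|+c\log n .
\]
Let $Y$ be the largest squared row norm of $GR'$. Given $R'$, the matrix $R'GRGR'$ is a sum of independent positive semidefinite terms, one per block, of norm at most $2Y$. Its mean has norm at most $\zeta$. Thus $\E\|RGR'\|^2\le2\zeta+2\log n\cdot\E Y$.

In turn, $Y$ is the norm of the diagonal matrix of squared row norms of $GR'$. This is a sum of independent terms of norm at most $2\mu^2$, and its mean has norm at most $\zeta\rho$. So $\E Y\le2\zeta\rho+2\mu^2\log n$. Altogether,
\[
\E\|RGR'\|^2\le\rho^2\Bigl(\frac2q+\frac{4\log n}q+\frac{16r^2\log^2n}{q^2}\Bigr)=o(\rho^2),
\]
as required.
\end{proof}

We now complete the proof of Theorem~\ref{t.2}. Let $M=O(m\log(m/\delta))$ be sufficiently large and at least the number of vertices of $\Gamma$. Place each pair $(u_i,v_i)$ of Lemma~\ref{l.graph} at the two ends of a sampled edge. Place each other vertex of $\Gamma$ at one end of a sampled edge of its own. Let $W$ be the occupied set and $J$ the restriction to it. The only host edges inside $W$ are the $u_iv_i$. Deleting them and inserting $\Gamma$ gives a simple unweighted graph with Laplacian $L=L_0+J^TKJ$.

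Since $-2I\preceq K\preceq126I$, the spectrum of $L$ on $\one^\perp$ lies in $[\tau-2,\,q^2+126]$. For large $M$ the graph is therefore well conditioned. The first term on the right of \eqref{e.split} is nonnegative for $x\perp\one$, so Lemma~\ref{l.graph} gives \eqref{e.lower}.

Suppose that the event of Lemma~\ref{l.free} occurs, so that $(\rho/2)I\preceq\Pi_W\preceq I$ for $\Pi_W=J\Pi J^T$. Given $z$, take $y$ from Lemma~\ref{l.graph} and put
\[
x=\Pi J^T\sum_{j=0}^{k-1}(I-\Pi_W)^jy .
\]
Then $x\perp\one$, $L_0x=\tau x$, and $Jx=y-(I-\Pi_W)^ky$. Consequently,
\[
\|x\|^2=(Jx)^T\Pi_W^{-1}(Jx)\le(2/\rho)\|y\|^2,\qquad\|Jx-y\|\le e^{-k\rho/2}\|y\|.
\]
For a suitable $k=O(\rho^{-1}\log(m/\delta))$, the values $(Jx)^TK(Jx)$ and $y^TKy$ differ by at most $\beta\delta\|z\|^2/2$. Now \eqref{e.split} gives the first inequality in \eqref{e.upper}. By Lemma~\ref{l.host}, $\Pi$ is an explicit polynomial of degree $r+1$ in $L_0$, so $x$ is computed at cost $O^*(m)$. All overheads above have explicit bounds $O^*(1)$ that depend only on $m$ and $\delta$. Taking their maximum for $\Lambda$ proves Theorem~\ref{t.2}.

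\section{From eigenvectors to linear systems and back}\label{s.5}

It remains to prove Theorem~\ref{t.1}. We first show that an eigensolver supplies a good descent direction for a linear system.

\begin{lemma}\label{l.forward}
An algorithm of cost $O^*(m^a\varepsilon^{-b})$ for {\rm(i)} or for {\rm(ii)} yields one for {\rm(iii)}.
\end{lemma}

\begin{proof}
Let $f$ now denote the residual of the current approximation, scaled to norm one. The correspondingly scaled squared energy error is $E=f^TH^{-1}f\in[1,1/\varepsilon]$. A line search along $y$ reduces it by $(f^Ty)^2/y^THy$.

Let $\delta$ be the largest power of $1/2$ below $1/2$ for which $\Lambda=\Lambda(4m,\delta)$ satisfies $128\Lambda\delta\le\varepsilon$. Then $1/\delta=O^*(1/\varepsilon)$. Put $\varepsilon'=\delta/\Lambda^3$. We try the values $\alpha^2=2^{-j}$, $0\le j\le\lceil2\log_2(1/\varepsilon)\rceil$, and analyze one for which $\varepsilon/2\le\alpha^2E\le\varepsilon$. Apply Theorem~\ref{t.2} to
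\[
C=\frac12\begin{bmatrix}H&-\alpha f\\-\alpha f^T&-4\delta\end{bmatrix},
\]
which has size at most $4m$ and $\absn C\le1$. Assume that \eqref{e.upper} holds, and write $Zx=(y,\xi)$.

By \eqref{e.lower}, $L-\tau I$ is nonnegative on the vectors $x\perp\one$ with $\xi=0$. Hence $\lambda_3\ge\tau$. For $z=(0,1)$, the map in \eqref{e.upper} produces a vector $x_0$ with
\[
\lambda(x_0)\le\tau-\beta\delta/\Lambda\le(1-\varepsilon')\tau .
\]
Thus $\lambda_2\le(1-\varepsilon')\lambda_3$, $\lambda(x_0)<\lambda_3$, and $\Delta(x_0)\le1/\varepsilon'$.

Starting from $x_0$, call the algorithm for (i) $O(\log(1/\varepsilon'))$ times, discarding any output that is not an improvement. With probability at least $2/3$ we reach $\Delta(x)\le\varepsilon'$. Since $\lambda_3\le2\lambda_2$, this implies
\begin{equation}\label{e.good}
\lambda(x)\le(1+\varepsilon')\lambda_2\le\lambda_2+\beta\delta/\Lambda .
\end{equation}
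An algorithm for (ii) gives \eqref{e.good} in a single call.

Next take $z=(\alpha H^{-1}f,1)$, which we need not compute. We have $\|z\|^2\le\alpha^2E/\varepsilon+1\le2$ and $z^TCz=-\alpha^2E/2-2\delta$. Therefore \eqref{e.upper} gives $\lambda_2\le\tau-\beta\varepsilon/(8\Lambda)$, and \eqref{e.good} gives $\lambda(x)\le\tau-\beta\varepsilon/(16\Lambda)$. By \eqref{e.lower},
\[
y^THy-2\alpha\xi f^Ty-4\delta\xi^2\le-\frac{\varepsilon}{8\Lambda}\|x\|^2<0 .
\]
In particular, $\xi\ne0$. Using $\xi^2\le2\|x\|^2$ and $4\delta\le\varepsilon/(32\Lambda)$, we find that $y\ne0$ and
\[
-\alpha^2\xi^2\,\frac{(f^Ty)^2}{y^THy}\le y^THy-2\alpha\xi f^Ty\le-\frac{\varepsilon\xi^2}{32\Lambda},
\qquad\text{so}\qquad
\frac{(f^Ty)^2}{y^THy}\ge\frac{E}{32\Lambda}.
\]

One round tries all $\alpha$, stops any call that exceeds its cost bound, and performs the best line search found. It never increases the energy error. With probability at least $\frac34\cdot\frac23=\frac12$, it multiplies the squared error by at most $1-1/(32\Lambda)$. After $O(\Lambda\log(1/\eta))$ rounds, the expected squared relative error is at most $\eta^3$, and Markov's inequality gives (iii). Each call involves at most $4m\Lambda$ edges and $1/\varepsilon'=O^*(1/\varepsilon)$, so the total cost is $O^*(m^a\varepsilon^{-b})$.
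\end{proof}

The converse is the shift-and-invert technique; cf.\ \cite{GHJ}. Its last step uses the validity of \eqref{e.sharp} for nonsymmetric preconditioners.

\begin{lemma}\label{l.back}
An algorithm of cost $O^*(m^a\varepsilon^{-b})$ for {\rm(iii)} yields one for {\rm(i)} and one for {\rm(ii)}.
\end{lemma}

\begin{proof}
Divide $L$ by twice the largest degree, so that $\absn L\le1$ and $\lambda_2\ge1/4$. We first solve systems with $A=L-\theta I$ on $\one^\perp$, where $0\le\theta\le\lambda_2-\varepsilon/100$. Build the tree \eqref{e.tree} for $f^Tx$ with $f=\one/\sqrt n$, put $\nu=\sum_\omega\nu_\omega^2\le h$, and consider the sparse form
\[
Q(x,t)=x^T(L-\theta I)x+2(1+\nu)\bigl(t_{\rm root}^2+\|d\|^2\bigr).
\]
Its minimum over $t$ is $x^T(L-\theta I+2ff^T)x\ge\varepsilon\|x\|^2/100$. Also $Q\ge\|d\|^2-\|x\|^2$. By \eqref{e.tree}, it follows that $\|x\|^2+\|t\|^2=O(h^2/\varepsilon)\,Q$. The absolute row sums of the matrix of $Q$ are $O(h)$, so after scaling it is an instance of (iii). For a right-hand side in $\one^\perp$, padded by zeros, we project the $x$-part of the computed solution onto $\one^\perp$. This solves the system with $A$ with no larger relative energy error.

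Let $g$ be a standard Gaussian vector in $\one^\perp$, and let $g_2$ be its coefficient at a unit Fiedler vector. Splitting the spectrum of $A$ at $\frac32(\lambda_2-\theta)$ shows that $x=A^{-k}g$ satisfies
\[
\lambda(x)-\theta\le\Bigl(\frac32+\Bigl(\frac23\Bigr)^{2k-1}\frac{\|g\|^2}{g_2^2}\Bigr)(\lambda_2-\theta).
\]
Thus $k=O(\log(m/\varepsilon))$ steps give $\lambda(x)-\theta\le2(\lambda_2-\theta)$, with a failure probability below any prescribed power of $\varepsilon/m$. Errors in the solves are amplified by at most $(m/\varepsilon)^{O(k)}$, so tolerances with $\log(1/\eta)=O(\log^2(m/\varepsilon))$ suffice.

Start with $\theta=0$ and compute such an $x$. Stop if $\lambda(x)\le(1+\varepsilon/3)\theta$. Otherwise add $(\lambda(x)-\theta)/4$ to $\theta$ and repeat. Each update multiplies $\lambda_2-\theta$ by at most $3/4$. The new distance is at least the increment, which exceeds $\varepsilon\lambda_2/16$, so all shifts are admissible. After $O(\log(1/\varepsilon))$ updates we stop with $\theta<\lambda_2\le\lambda(x)\le(1+\varepsilon/3)\theta$. This solves (ii).

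In (i), the final shift satisfies $(\lambda_2-\theta)/(\lambda_3-\theta)\le1/4$. For the given $x$, solve $Aw=Lx-\lambda(x)x$ with relative energy error at most $1/3$, and put $x'=x-w$. This is step \eqref{e.pinvit} for $A$, with a preconditioner for which $I-A^{1/2}TA^{1/2}$ has rank at most one and norm at most $1/3$. Shifts do not change $\Delta$. Hence \eqref{e.sharp} applies with $\sigma\le\frac13+\frac23\cdot\frac14=\frac12$.
\end{proof}

Lemmas \ref{l.forward} and \ref{l.back} prove Theorem~\ref{t.1}.

\section*{Conclusions}

For randomized algorithms in exact arithmetic, and up to subpolynomial factors, the Fiedler problem on well conditioned graphs is equivalent to the general sparse positive definite system. The equivalence holds even if a spectrally equivalent preconditioner and an initial vector with $\lambda(x)<\lambda_3$ are supplied. A proof of optimal complexity for Laplacian eigensolvers must therefore restrict the graphs, the gap, or the accuracy, or else provide an almost optimal solver for all such systems. Whether the overhead $m^{o(1)}$ can be made polylogarithmic remains open.

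\section*{Appendix}

\textbf{I}. We prove Corollary~\ref{c.1} by solving problem (ii) on a grid. Take a well conditioned graph with $m$ edges, for which $1\le\lambda_2\le2m$. Replace each vertex by a path with one node per incident edge. The result has $2m$ nodes and degree at most three. By \cite{ESW}, a graph with $O(m)$ nodes and degree at most six can be drawn, in time $O(m^{3/2})$, in a box grid with $N=O(m^{3/2})$ points, so that its edges become internally disjoint grid paths. Assigning the remaining points by breadth-first search, we partition the grid into connected sets $S_v$, one per original vertex. Each original edge $uv$ has a designated grid edge between $S_u$ and $S_v$.

Give weight $P$ to the edges of a spanning tree of each $S_v$, weight one to the designated edges, and weight $1/P$ to all others. Give each point of $S_v$ the mass $1/|S_v|$. Testing with vectors constant on each $S_v$ shows that the second grid eigenvalue is at most $\lambda_2+O(N/P)$.

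Conversely, let $x$ be $B$-orthogonal to $\one$, with $\|x\|_B=1$ and energy $\mathcal E=O(N)$. Its oscillation on each $S_v$ is at most $(N\mathcal E/P)^{1/2}$. The vector $\bar x$ of its means over the sets $S_v$ thus satisfies $\bar x\perp\one$ and, for the original Laplacian,
\[
\|\bar x\|\ge1-O(N^{3/2}P^{-1/2}),\qquad
(\bar x^TL\bar x)^{1/2}\le\mathcal E^{1/2}+O(N^{3/2}P^{-1/2}).
\]
Take for $P$ a large constant times $N^3/\varepsilon^2$, and call the grid solver with tolerance $1/P$. Then $\lambda(\bar x)\le(1+\varepsilon)\lambda_2$. So (ii) is solved at cost $O^*(m^{3a/2})$, and Theorem~\ref{t.1} applies.

\textbf{II}. The following observation explains why the host is not assembled from small independent pieces, one per variable. Let a Fiedler vector $x$ take opposite signs at the ends of some edge. Then $|x|^T(L-\lambda_2I)|x|<x^T(L-\lambda_2I)x=0$. If two such vectors had disjoint and nonadjacent supports, $L-\lambda_2I$ would have two negative eigenvalues, which is impossible. Hence $M$ such vectors with disjoint supports require at least $M(M-1)/2$ edges. The interpolating vectors of Section~\ref{s.4} avoid this count because their supports overlap.

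\end{document}
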